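# Sharp concentration and excess risk bounds for SMOTE with discontinuous losses and arbitrary densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform concentration inequality of Ahmad, Kalan, Portier and Stupfler for SMOTE requires Lipschitz functions and a minority distribution with a minimal mass property. This excludes the 0–1 loss and Gaussian data. We remove both requirements. The main step is a total variation bound, valid for every density, between the minority distribution and the marginal law of a synthetic point. It is combined with a Rademacher bound on the fluctuations that does not depend on the number of neighbors. Under the original assumptions, our bias term is of strictly smaller order for every density. We prove matching lower bounds for the bias exponents. We also obtain an excess risk bound for the kernel plug-in classifier trained on SMOTE data, a case left open in that work.

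## 1 Introduction

SMOTE (Chawla et al., 2002) rebalances a training set by drawing points on segments that join minority observations to their $k$ nearest minority neighbors. A classifier trained on these points can be trusted if synthetic averages are uniformly close to expectations under the true minority distribution.

Ahmad et al. (2025, Theorem 1) proved such a statement. With $n_1$ minority observations in $\mathbb R^d$, their bound consists of Rademacher complexities, a deviation term, and a term of order
$$L\,\{\max(k,\log n_1)/n_1\}^{1/d},\tag{1}$$
where $L$ is the Lipschitz constant of the class. The proof compares each synthetic point with the observation that produced it. It therefore needs continuous test functions, and enough mass in every ball to keep the segments short.

We compare the synthetic sample with its own marginal law instead. This leads to three contributions.

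- **A concentration inequality for bounded classes.** Theorem 1 keeps only the boundedness and Rademacher assumptions of Ahmad et al. (2025). Its bias term vanishes for every density when $k/n_1\to0$. For the 0–1 loss, this term is $O((k/n_1)^{2/(d+2)})$ for compactly supported $W^{2,1}$ densities, and $O((k/n_1)^{2/d})$ for Gaussian mixtures with $d\ge3$. Under the original assumptions, (1) becomes $o((k/n_1)^{1/d})$ for every density, and $O((k/n_1)^{2/d})$ for densities of bounded variation.

- **Matching lower bounds.** Theorem 3 shows that our exponents over smoothness classes are optimal for all $k$ and $d$. For the 0–1 loss, the lower bound carries over to the excess risk of empirical risk minimization.

- **A nonparametric excess risk bound.** Ahmad et al. (2025) bound the risk of a kernel plug-in rule after oversampling from a kernel density estimate, and leave the extension to SMOTE open. Theorem 4 gives the same rate for SMOTE, including the default $k=5$.

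**Related Work.** Elreedy et al. (2024) and Sakho et al. (2024) derive the density of a synthetic point. Sakho et al. (2024) and Kamalov et al. (2026) study its convergence. Xia and Klusowski (2026) obtain an excess risk bound for SMOTE with a term of order $n_1^{-1/d}$ and no lower bound on the density. Their theorem for general bounded losses involves the total variation error of the generator given the data. For SMOTE this generator lives on finitely many segments, so the error is maximal when $d\ge2$ and a density exists; see also Ma et al. (2026). Lyu et al. (2025) prove a bias lower bound of order $(k/n_1)^{1/d}$ under a one-sided drift condition on the loss. We know of no earlier uniform rate for SMOTE over discontinuous classes.

Our proofs use the cone argument of Stone (1977), as presented in Devroye et al. (1996), and the dimension-free Pisier inequality of Ivanisvili, van Handel and Volberg (2020). Maurer and Pontil (2019) give a different extension of symmetrization to nonlinear statistics. Cancellation of the first-order bias is known for nearest neighbor matching (Abadie and Imbens, 2006; Viel et al., 2025). Here we establish it in total variation, for densities that may vanish.

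**Outline.** Section 2 fixes the notation and Section 3 states the results. All proofs are in the Appendix.

## 2 Problem setting

### 2.1 Background

Let $\mathbb P_y$ be the law of $X\in\mathbb R^d$ given $Y=y$, and let $S$ be the support of $\mathbb P_1$. We work conditionally on the labels. The data are then two independent i.i.d. samples, $(X_{1i})_{i\le n_1}$ from $\mathbb P_1$ and $(X_{0i})_{i\le n_0}$ from $\mathbb P_0$, with $n_1\ge2$ and $n_0\ge1$. For a loss $\ell$, the AM-risk is
$$R_{1/2}(g)=\tfrac12\mathbb E_1[\ell(g(X))]+\tfrac12\mathbb E_0[\ell(-g(X))].$$

For a signed measure $\nu$, write $\nu(G)=\int G\,d\nu$ and $\|\nu\|=|\nu|(\mathbb R^d)$. Balls are closed, and $V_d$ is the volume of the unit ball. The letter $c$ denotes constants that depend on $d$ only. The letter $C$ may also depend on the constants in the assumptions, but not on $k$, the sample sizes or the confidence level.

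If $\mathbb P_1$ has a density $f$, its $L^1$ moduli of smoothness are
$$\omega_1(r)=\sup_{|y|\le r}\|f(\cdot+y)-f\|_1,\qquad \omega_2(r)=\sup_{|y|\le r}\|f(\cdot+y)+f(\cdot-y)-2f\|_1 .$$
Both tend to $0$ with $r$. They satisfy $\omega_2\le2\omega_1$ and $\omega_j(sr)\le(1+s)^j\omega_j(r)$. If there is no density, we set $\omega_1\equiv2$.

### 2.2 The oversampling technique

Fix $k\in\{1,\dots,n_1-1\}$. SMOTE picks a minority observation $\tilde X$ uniformly. It then picks $\bar X$ uniformly among the $k$ other minority observations nearest to $\tilde X$, with ties broken by index. It returns
$$X^*=\tilde X+\lambda(\bar X-\tilde X),\qquad\lambda\sim\mathcal U[0,1].$$
Let $\hat Q$ be the law of $X^*$ given the data, and let $Q=\mathbb E\hat Q$ be its marginal law. Let $\mu^*$ be the empirical measure of $m$ conditionally independent draws from $\hat Q$. Throughout,
$$u=k/n_1,\qquad\tau=5^d+1 .$$

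## 3 Main results

### 3.1 Concentration inequality and excess risk bound for empirical risk minimization

There is one standing assumption. It is contained in Assumptions 2 and 3 of Ahmad et al. (2025).

**Assumption 1.** $\mathcal F$ is a pointwise separable class of Borel functions $G:\mathbb R^d\to[-B,B]$. For every $n$, every i.i.d. sample $Z_1,\dots,Z_n$ from a distribution on $S$, and independent Rademacher signs $\sigma_i$,
$$\mathbb E\sup_{G\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_iG(Z_i)\le\mathcal R_n(\mathcal F).$$

The other assumptions serve only to make the bias explicit.

**Assumption 2** (order $\alpha\in[0,1]$). $|G(x)-G(y)|\le L|x-y|^\alpha$ for all $G\in\mathcal F$ and $x\ne y$.

For $\alpha=0$ this always holds, with $L=2B$.

**Assumption 3.** $\mathbb P_1(B(x,r))\ge\min\{C_dr^d,1\}$ for all $x\in S$ and $r>0$.

**Assumption 4** (order $\beta\in(0,2]$). $\mathbb P_1$ has a density, and $\omega_{\lceil\beta\rceil}(r)\le Mr^\beta$ for all $r>0$.

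Densities of bounded variation, which may jump, have $\beta=1$. Densities in $W^{2,1}(\mathbb R^d)$ have $\beta=2$.

**Assumption 5** (order $q\in(0,\infty]$). The $L^q(\mathbb P_1)$ norm of $|X|$ is at most $M$. We write $\kappa=1+d/q$.

**Theorem 1.** *Let $\mathbb P_1$ be arbitrary and let Assumption 1 hold. For $m\ge1$ and $\delta\in(0,1/6)$, with probability at least $1-6\delta$,*
$$\sup_{G\in\mathcal F}\big|\mu^*(G)-\mathbb E_1[G(X)]\big|\le2\mathcal R_m(\mathcal F)+28\sqrt\tau\,\mathcal R_{n_1}(\mathcal F)+b+R,$$
*where*
$$R=B\Big(\frac{5\tau}{\sqrt{n_1}}+\frac2{\sqrt m}\Big)\sqrt{2\log(1/\delta)} .$$
*The number $b$ is deterministic, is at most $3B\|Q-\mathbb P_1\|$, and is controlled as follows.*

*(i) For every density $f$,*
$$\|Q-\mathbb P_1\|\le c\,\inf_{a>0}\Big\{\omega_2\big((u/a)^{1/d}\big)+\mathbb P_1(f(X)<a)\Big\}.$$

*(ii) Under Assumptions 2 and 3, with $\rho=(u/C_d)^{1/d}$,*
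$$b\le cL\rho^\alpha\omega_1(\rho).$$
*In particular, $b\le Cu^{(\alpha+\beta)/d}$ if Assumption 4 holds with $\beta\le1$.*

*(iii) Let Assumptions 2, 4 and 5 hold. If $\alpha=0$, or if $\beta\le1$ and $\alpha<d/\kappa$, then*
$$b\le C\,u^{(\alpha+\beta)/(d+\kappa\beta)} .$$

*(iv) If $d\ge3$ and $\mathbb P_1$ is a finite mixture of nondegenerate Gaussians, then $\|Q-\mathbb P_1\|\le Cu^{2/d}$, with $C$ depending on the mixture.*

Taking $a=\sqrt u$ in (i) shows that $b\to0$ as $u\to0$, for every density. A density cannot simply be dropped from this statement. If $\mathbb P_1$ is uniform on a circle and $G=1_S$, the deviation equals $1$ almost surely.

Now take $m=n_0$, and let $\hat g^*_{\mathcal G}$ minimize $\mu^*(\ell\circ g)+n_0^{-1}\sum_i\ell(-g(X_{0i}))$ over a class $\mathcal G$.

**Corollary 2.** *Suppose that $\mathcal F=\ell(\mathcal G)\cup\ell(-\mathcal G)$ satisfies Assumption 1, with the Rademacher bound also valid under $\mathbb P_0$. With probability at least $1-8\delta$,*
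$$R_{1/2}(\hat g^*_{\mathcal G})-\inf_{g\in\mathcal G}R_{1/2}(g)\le4\mathcal R_{n_0}(\mathcal F)+28\sqrt\tau\,\mathcal R_{n_1}(\mathcal F)+b+\tfrac32R .$$

This covers the 0–1 loss over VC classes, such as halfspaces or trees of bounded size.

**Remark 1** (Comparison with the Lipschitz bound). Theorem 1 of Ahmad et al. (2025) concerns case (ii) with $\alpha=1$. There we remove the logarithm in (1) and gain the factor $\omega_1(\rho)$. For fixed $k$, a density of bounded variation, $m\ge n_1$ and $\mathcal R_n=O(n^{-1/2})$, the rate is $n_1^{-1/2}$ for all $d\le4$. The term (1) allows this only for $d=1$.

**Remark 2** (Constants). The improvement concerns scope and rates. Our fluctuation terms carry the factor $\tau$, and $R$ does not adapt to the variance, whereas the corresponding terms of Ahmad et al. (2025) are dimension-free and variance-sensitive. When their assumptions hold, a union bound allows one to use the smaller of the two bounds.

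### 3.2 Lower bounds

The exponents in (ii) and (iii) are already attained by a single function, whose Rademacher complexity is zero.

**Theorem 3.** *Let $\alpha\in[0,1]$ and consider one of two settings:*

*(a) Assumptions 3 and 4 with $\beta\le1$, and $\gamma=(\alpha+\beta)/d$;*

*(b) Assumptions 4 and 5, and $\gamma=(\alpha+\beta)/(d+\kappa\beta)$.*

*There are constants $M,C_d,c_0>0$, depending only on $d$ and $q$, such that the following holds for all $1\le k<n_1$. Some $\mathbb P_1$ in the chosen setting, and some $G:\mathbb R^d\to[0,1]$ satisfying Assumption 2 with $L=1$, give*
$$\mathbb E[\mu^*(G)]-\mathbb E_1[G(X)]\ge c_0u^\gamma .$$
*For $\alpha=0$ and the 0–1 loss, there are also a distribution $\mathbb P_0$ and a class $\mathcal G$ of two classifiers such that*
$$R_{1/2}(\hat g^*_{\mathcal G})-\inf_{g\in\mathcal G}R_{1/2}(g)\ge c_0u^\gamma$$
*with probability at least $1-3\exp\{-c_0\min(n_0,n_1)u^{2\gamma}\}$.*

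For example, take the 0–1 loss and compactly supported densities of bounded variation. The worst-case bias has exact order $(k/n_1)^{1/d}$ with the minimal mass assumption, and $(k/n_1)^{1/(d+1)}$ without it.

### 3.3 Nonparametric excess risk bound for the SMOTE-based kernel smoothing classifier

Let $\mathbb P_y$ have density $f_y$, and use the 0–1 loss. With classifiers now taking values in $\{0,1\}$, the AM-risk is minimized by $g=1\{f_1>f_0\}$. For $K_s=s^{-d}K(\cdot/s)$ and $m=n_0$, define
$$\hat f^*_{1s}=K_s*\mu^*,\qquad\hat f_{0s}=\frac1{n_0}\sum_{i}K_s(\cdot-X_{0i}),\qquad\hat g^*=1\{\hat f^*_{1s}>\hat f_{0s}\}.$$

**Theorem 4.** *Let both $\mathbb P_0$ and $\mathbb P_1$ satisfy Assumptions 4 and 5, with $d<q<\infty$. Let $K$ be a symmetric density with $\int|x|^2K<\infty$ and $\int(1+|x|)^qK^2<\infty$. Let $s\in(0,1]$, $k\le(n_1-1)/2$ and $n_1\le n_0$. With probability at least $1-3\delta$,*
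$$R_{1/2}(\hat g^*)-R_{1/2}(g)\le C\Big\{\frac1{\sqrt{n_1s^d}}+s^\beta+u^{\beta/(d+\kappa\beta)}+\sqrt{\frac{\log(1/\delta)}{n_1}}\Big\}.$$

The choice $s=n_1^{-1/(d+2\beta)}$ gives the rate $n_1^{-\beta/(d+2\beta)}$ whenever
$$k=O\big(n_1^{\beta(1-d/q)/(d+2\beta)}\big),$$
and hence for every fixed $k$. Assumptions 4 and 5 of Ahmad et al. (2025) imply ours with $\beta=2$. Under them, default SMOTE therefore achieves the rate $n_1^{-2/(d+4)}$ that their Theorem 6 gives for optimally tuned kernel oversampling.

# Appendix

Appendix A collects the auxiliary results. Appendices B to E prove the four statements of Section 3 in order. We abbreviate $n=n_1$, $P=\mathbb P_1$, $X_i=X_{1i}$ and $\mathcal R_n=\mathcal R_n(\mathcal F)$. We fix a smooth even density $\phi$ with support $B(0,1)$, and write $\phi_r=r^{-d}\phi(\cdot/r)$.

## A Auxiliary results

### A.1 Concentration inequalities

We use two standard facts about a function $Z$ of $n$ independent variables (Boucheron et al., 2013).

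- *McDiarmid.* If changing one variable changes $Z$ by at most $a$, then $Z\le\mathbb EZ+a\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.
- *Efron–Stein.* If $Z_j$ does not depend on the $j$th variable, then $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$.

We also use Theorem 1.2 of Ivanisvili et al. (2020). Let $\psi$ map $\{-1,1\}^n$ to a linear space, and let $N$ be a real convex function on that space. Put $\partial_j\psi(\varepsilon)=\{\psi(\varepsilon)-\psi(\varepsilon^{j})\}/2$, where $\varepsilon^j$ is $\varepsilon$ with its $j$th sign flipped. For uniform $\varepsilon$,
$$\mathbb EN\big(\psi(\varepsilon)-\mathbb E\psi(\varepsilon)\big)\le\int\mathbb EN\Big(\frac\pi2\sum_j\zeta_j(t)\,\partial_j\psi(\varepsilon)\Big)\,\mu(dt).\tag{2}$$
Here $\mu$ is a fixed probability measure on $(0,\infty)$. For each $t$, the $\zeta_j(t)$ are i.i.d. standardized biased signs, with mean $0$ and variance $1$, independent of $\varepsilon$.

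In the next two lemmas, Assumption 1 holds and $N(\nu)=\sup_{G\in\mathcal F}\nu(G)$. This functional is convex and positively homogeneous. By monotone convergence we may take $\mathcal F$ finite.

**Lemma 1.** *For finite signed measures $\nu_1,\dots,\nu_n$ on $S$,*
$$\mathbb EN\Big(\sum_i\sigma_i\nu_i\Big)\le\Big(6n\sum_i\|\nu_i\|^2\Big)^{1/2}\mathcal R_n .$$

*Proof.* Put $a_i=\|\nu_i\|$ and normalize so that $\sum a_i^2=n$. Each $\nu_i$ is an average of measures $\pm a_i\delta_x$ with $x\in S$. By Jensen's inequality and the symmetry of $\sigma_i$, it suffices to treat $\nu_i=a_i\delta_{x_i}$.

Let $v_i=(1+a_i^2)/2$. Draw i.i.d. indices $I_1,\dots,I_n$ with $\Pr(I_l=i)=v_i/n$, and set $T_i=\sum_l\sigma_l1\{I_l=i\}$. Then $\mathbb ET_i^2=v_i$ and $\mathbb ET_i^4\le v_i+3v_i^2$. Hölder's inequality gives
$$(\mathbb E|T_i|)^2\ge\frac{v_i^2}{1+3v_i}\ge\frac{2v_i-1}6=\frac{a_i^2}6 .$$
The points $x_{I_l}$ are i.i.d. in $S$. Given the indices, the $T_i$ are independent and symmetric. Assumption 1 and Jensen's inequality therefore yield
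$$n\mathcal R_n\ge\mathbb EN\Big(\sum_iT_i\delta_{x_i}\Big)\ge\mathbb EN\Big(\sum_i\sigma_i\,(\mathbb E|T_i|)\,\delta_{x_i}\Big)\ge\frac1{\sqrt6}\,\mathbb EN\Big(\sum_i\sigma_ia_i\delta_{x_i}\Big).$$
The last step holds because the expectation is an even convex function of each coefficient. ∎

**Lemma 2.** *Let $F(X)$ be a probability measure on $S$ that depends measurably on $X=(X_1,\dots,X_n)$. Let $X^{(j)}$ be $X$ with its $j$th coordinate resampled. Then*
$$\mathbb EN\big(F(X)-\mathbb EF(X)\big)\le\pi\Big(3n\sum_j\mathbb E\|F(X)-F(X^{(j)})\|^2\Big)^{1/2}\mathcal R_n .$$

*Proof.* We adapt the symmetrization of Ivanisvili et al. (2020, Section 3). Take independent copies $X^{+1},X^{-1}$ of $X$. Put $X^\varepsilon=(X_j^{\varepsilon_j})_j$ and $\psi(\varepsilon)=F(X^\varepsilon)-F(X^{-\varepsilon})$. By Jensen's inequality, the left side is at most $\mathbb EN(\psi(\varepsilon))$. The function $\psi$ is odd, hence centered on the cube, and
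$$\mathbb E\|\partial_j\psi(\varepsilon)\|^2\le\mathbb E\|F(X)-F(X^{(j)})\|^2 .$$
Apply (2) conditionally on the two copies. By Jensen's inequality and symmetry, we may replace $\zeta_j$ by $\sigma_j(\zeta_j-\zeta_j')$ in the upper bound, where $\zeta'$ is an independent copy of $\zeta$. Now apply Lemma 1 conditionally, with $\nu_j=(\zeta_j-\zeta'_j)\partial_j\psi(\varepsilon)$. Since $\mathbb E(\zeta_j-\zeta_j')^2=2$, concavity of the square root gives the result, with constant $\frac\pi2\sqrt{12}=\pi\sqrt3$. ∎

### A.2 Stability of SMOTE

A maximal $1/2$-separated subset of the unit sphere has at most $5^d$ points. Hence $\mathbb R^d\setminus\{y\}$ is covered by $5^d$ cones with apex $y$, within each of which all angles are below $\pi/3$. By the law of cosines, points $x,x'$ in one cone satisfy
$$0<|x'-y|\le|x-y|\quad\Longrightarrow\quad|x-x'|<|x-y| .\tag{3}$$

The measure $\hat Q$ is the average of the uniform laws on $nk$ segments. Let $e_j$ count the indices $i$ that have $j$ among their $k$ neighbors. If the position $X_j$ is occupied at least $k+2$ times, indices with $X_i=X_j$ are not counted.

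**Lemma 3.** *For every sample, $e_j\le\tau k$ and $\sum_je_j^2\le\tau nk^2$. If replacing $X_j$ turns $(\hat Q,e_j)$ into $(\hat Q',e_j')$, then*
$$\|\hat Q-\hat Q'\|\le\frac{2(k+e_j+e'_j)}{nk}\le\frac{5\tau}n .$$

*Proof.* Suppose that $k+1$ counted points lie in one cone with apex $X_j$. By (3), the farthest of them has $k$ points strictly closer than $X_j$, a contradiction. At most $k$ counted points coincide with $X_j$. Thus $e_j\le\tau k$, and the second claim follows from $\sum_je_j\le nk$.

For $i\ne j$, both neighbor lists of $i$ contain the $k-1$ nearest indices outside $\{i,j\}$. So at most one segment issued from $X_i$ changes. None changes if $i$ is counted in neither $e_j$ nor $e_j'$. Indeed, the neighbor positions in both samples are then those of the $k$ nearest indices outside $\{i,j\}$. Adding the $k$ segments issued from $X_j$ gives the first bound. The second uses $\tau\ge6$. ∎

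**Lemma 4.** *Let $\mathcal H$ be a separable class of functions, each of oscillation at most $2B$, and let $\Phi=\sup_{H\in\mathcal H}(\mu^*-Q)(H)$. Then $\Phi\le\mathbb E\Phi+R/2$ with probability at least $1-2\delta$.*

*Proof.* Changing one synthetic point changes $\Phi$ by at most $2B/m$. Let $T=\mathbb E[\Phi\mid X_1,\dots,X_n]$. Couple draws from $\hat Q$ and $\hat Q'$ so that each pair differs with probability $\|\hat Q-\hat Q'\|/2$. This shows that changing one observation changes $T$ by at most $B\|\hat Q-\hat Q'\|\le5B\tau/n$. Apply McDiarmid's inequality to $\Phi$ given the data, and then to $T$. ∎

Under Assumption 3, the $w$-quantile of $|X-x|$ is at most $(w/C_d)^{1/d}$ for $x\in S$. The $k$th smallest of $n-1$ independent uniform variables has mean $k/n$. Jensen's inequality thus gives
$$\mathbb E\big[\,|\bar X-\tilde X|\ \big|\ \tilde X\big]\le(u/C_d)^{1/d}.\tag{4}$$

For the rest of Appendix A, $P$ has a density $f$. Put $p(x,r)=P(B(x,r))$. For $t\in(0,1]$, define
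$$B_f(x)=\{y:p(x,|y-x|)\le t\},\qquad\pi_t^f(x,y)=t^{-1}f(x)f(y)\,1\{y\in B_f(x)\}.$$
The set $B_f(x)$ is a ball centered at $x$, or the whole space, and has mass exactly $t$. So $\pi^f_t$ is a probability density with first marginal $f$. Let $Q_t$ be the law of $\tilde X+\lambda(\bar X-\tilde X)$ when $(\tilde X,\bar X)\sim\pi^f_t$ and $\lambda$ is independent and uniform.

**Lemma 5.** *There is a random variable $U\in(0,1]$ with $\mathbb EU^2\le6u^2$ such that $Q=\mathbb EQ_U$.*

*Proof.* If $k=n-1$, take $U=1$. Otherwise, the pair selected by SMOTE has density
$$f(x)f(y)\,\frac{n-1}k\Pr\big(\mathrm{Bin}(n-2,p)\le k-1\big),\qquad p=p(x,|y-x|).$$
The binomial probability equals $\Pr(\mathrm{Beta}(k,n-1-k)\ge p)$. By size-biasing, the factor after $f(x)f(y)$ is $\mathbb E[U^{-1}1\{p\le U\}]$, where $U\sim\mathrm{Beta}(k+1,n-1-k)$. In both cases, $\mathbb EU^2=\frac{(k+1)(k+2)}{n(n+1)}\le6u^2$. ∎

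The next lemma allows us to replace $f$ by a smooth density, at a cost that does not depend on $t$.

**Lemma 6.** *For any densities $f$ and $g$, $\ \|\pi^f_t-\pi^g_t\|_1\le(1+2\tau)\|f-g\|_1$.*

*Proof.* We first recall Stone's bound: for every $y$,
$$\int f(x)\,1\{y\in B_f(x)\}\,dx\le\tau t.\tag{5}$$
Let $x$ lie in a cone $\mathcal C$ with apex $y$, and suppose $y\in B_f(x)$. By (3), $\mathcal C\cap B(y,|x-y|)$ is contained in $B(x,|x-y|)$, so it has mass at most $t$. These sets are nested and cover all such $x$. Summing over the cones gives (5).

Put $h=\min(f,g)$ and $\epsilon=\|f-g\|_1/2$. The intersection $B_f(x)\cap B_g(x)$ equals one of the two sets, so
$$\int_{B_f(x)\cap B_g(x)}h\ \ge\ t-\int_{B_f(x)}(f-h)-\int_{B_g(x)}(g-h).$$
Multiply by $h(x)/t$ and integrate. In the two subtracted terms, bound $h(x)$ by $f(x)$ and by $g(x)$ respectively, and use (5). This gives $\iint\min(\pi^f_t,\pi^g_t)\ge1-\epsilon-2\tau\epsilon$, which is the claim. ∎

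### A.3 The law of a synthetic point

For fixed $\lambda\in[0,1]$, the pair $(\tilde X+\lambda(\bar X-\tilde X),\ \bar X-\tilde X)$ has, under $\pi_t^f$, the density
$$\Gamma^f_\lambda(z,v)=\pi^f_t\big(z-\lambda v,\ z+(1-\lambda)v\big).$$
We measure its asymmetry by
$$\mathcal A^f_\lambda=\iint|\Gamma^f_\lambda(z,v)-\Gamma^f_\lambda(z,-v)|\,dz\,dv .$$

**Lemma 7.** *Let $g$ be a $C^2$ density, and let $q^g_t$ be the density of the corresponding law $Q_t$. Where $g(z)>0$, define*
$$r(z)=\Big(\frac t{V_dg(z)}\Big)^{1/d},\qquad A(z)=\frac{r\,\nabla g(z)}{g(z)},\qquad\theta(z)=|A|^2+\frac{r^2}{g(z)}\sup_{B(z,4r)}\|\nabla^2g\|.$$
*Then, for every $\lambda\in[0,1]$,*
$$\|q^g_t-g\|_1\le c\int g\min(1,\theta),\qquad\mathcal A^g_\lambda\le c\int g\min(1,|A|+\theta).$$

*Proof.* We show that, whenever $g(z)>0$,
$$\begin{aligned}\int\Gamma^g_\lambda(z,v)\,dv&\ge g(z)(1-c\theta),\\ \int\min\{\Gamma^g_\lambda(z,v),\Gamma^g_\lambda(z,-v)\}\,dv&\ge g(z)(1-c|A|-c\theta).\end{aligned}\tag{6}$$
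The lemma then follows from the identity $\|g_1-g_2\|_1=2-2\int\min(g_1,g_2)$ for probability densities.

We may assume $\theta\le1/100$, since (6) is otherwise trivial for $c\ge100$. Put $h(w)=g(z+rw)/g(z)$. Taylor's formula gives
$$|h(w)-1-A\cdot w|\le8\theta\qquad\text{for }|w|\le4.$$
By the definition of $r$,
$$r^d\,\Gamma^g_\lambda(z,rw)=\frac{g(z)}{V_d}\,h(-\lambda w)\,h((1-\lambda)w)\;1\Big\{\frac1{V_d}\int_{B(-\lambda w,|w|)}h\le1\Big\}.$$

For a unit vector $\xi$, let $T=T(\xi)=1+\lambda A\cdot\xi/d-16\theta$, which lies in $[1/2,2]$. At $w=T\xi$, the quantity inside the indicator is at most $T^d(1-\lambda TA\cdot\xi+8\theta)$. The logarithm of this bound is at most
$$\begin{aligned}d(T-1)-\lambda TA\cdot\xi+8\theta&=\lambda(1-T)A\cdot\xi-16d\theta+8\theta\\&\le|A|(|A|+16\theta)-8\theta\ \le\ 0 .\end{aligned}$$
The balls $B(-\lambda s\xi,s)$ increase with $s$. So the indicator equals $1$ on
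$$\Omega=\{s\xi:\ |\xi|=1,\ 0\le s\le T(\xi)\}.$$

On $\Omega$ we have $h(-\lambda w)h((1-\lambda)w)\ge1+(1-2\lambda)A\cdot w-c\theta$. Let $\xi$ be uniform on the sphere. Polar coordinates and $\mathbb E\xi=0$ give
$$\frac{\operatorname{vol}\Omega}{V_d}=\mathbb ET^d=1+O(\theta),\qquad\frac1{V_d}\int_\Omega A\cdot w\,dw=\frac d{d+1}\mathbb E[T^{d+1}A\cdot\xi]=O(\theta),$$
with constants depending only on $d$. This proves the first inequality in (6). For the second, integrate only over the symmetric set $B(0,1-|A|-16\theta)\subset\Omega$. ∎

**Lemma 8.** *Let $f$ be any density, $a>0$ and $\rho=(t/a)^{1/d}$. For every $\lambda\in[0,1]$,*
$$\|Q_t-P\|\le c\{\omega_2(\rho)+P(f<a)\},\qquad\mathcal A^f_\lambda\le c\{\omega_1(\rho)+P(f<a)\}.$$

*Proof.* We use the smoothing argument familiar from K-functionals. Let $s=(2/V_d)^{1/d}\rho$, so that $\omega_j(s)\le c\,\omega_j(\rho)$. Put $g_1=f*\phi_s$ and $g=g_1*\phi_s$.

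Since $\phi$ is even, $\|f-g\|_1\le2\|f-g_1\|_1\le\omega_2(s)$. Since $\int\nabla\phi=0$, we have $s\|\nabla g\|_1\le c\,\omega_1(s)$. Since $\nabla^2\phi$ is even and has integral zero,
$$\nabla^2g_1(z)=\tfrac12\int\nabla^2\phi_s(y)\{f(z+y)+f(z-y)-2f(z)\}\,dy,$$
so $s^2\|\nabla^2g_1\|_1\le c\,\omega_2(s)$. Also $\sup_{B(z,4s)}\|\nabla^2g\|\le cs^{-d}\int_{B(z,5s)}\|\nabla^2g_1\|$. Hence
$$s^2\int\sup_{B(z,4s)}\|\nabla^2g\|\,dz\le c\,\omega_2(s).\tag{7}$$

By Lemma 6, replacing $f$ by $g$ changes each of the two quantities to be bounded by at most $c\,\omega_2(s)$. It remains to estimate the integrals in Lemma 7. Let $E=\{g>a/2\}$.

On $E^c\cap\{f\ge a\}$ we have $g\le|f-g|$. On $\{f<a\}$ we use $g\le f+|f-g|$. Therefore
$$\int_{E^c}g\le P(f<a)+\omega_2(s).$$

On $E$ we have $r=s\,(a/(2g))^{1/d}\le s$. So $\int_Eg|A|\le c\,\omega_1(s)$, and (7) controls the Hessian part of $\int_Eg\theta$.

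For the remaining part, define
$$\Lambda(y)=\frac d2\Big(1-\big(a/(2y)\big)^{2/d}\Big)_+\in[0,d/2],\qquad\Lambda(0)=0.$$
As $g$ is smooth and vanishes at infinity, $\Lambda(g)$ is Lipschitz with compact support. Integration by parts and (7) give
$$\int_Eg|A|^2=s^2\int_E\Lambda'(g)|\nabla g|^2=-s^2\int\Lambda(g)\,\Delta g\le\frac d2s^2\|\Delta g\|_1\le c\,\omega_2(s).$$
Adding these estimates and using $\omega_2\le2\omega_1$ proves both bounds. ∎

## B Proof of Theorem 1

**Fluctuations.** Synthetic points may leave $S$, where Assumption 1 gives no control of the complexity. Let $\Pi:\mathbb R^d\to S$ be a Borel nearest point map, and define
$$D=\sup_{G\in\mathcal F}|G-G\circ\Pi|,\qquad b=\sup_{G\in\mathcal F}|(Q-P)(G)|+2Q(D).$$
Since $0\le D\le2B\,1_{S^c}$ and $Q(S^c)\le\|Q-P\|/2$, we have $b\le3B\|Q-P\|$.

Let $F(X)$ be the image of $\hat Q$ under $\Pi$. Taking images does not increase total variation, and $e'_j$ has the law of $e_j$ when $X_j$ is resampled. Lemma 3 gives
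$$\sum_j\mathbb E\|F(X)-F(X^{(j)})\|^2\le\frac{12}{n^2k^2}\Big(nk^2+2\,\mathbb E\sum_je_j^2\Big)\le\frac{12(1+2\tau)}n\le\frac{26\tau}n .$$
Since $\pi\sqrt{78}<28$, Lemma 2 yields
$$\mathbb E\sup_G(\hat Q-Q)(G\circ\Pi)\le28\sqrt\tau\,\mathcal R_n .$$
Given the data, the projected synthetic points are i.i.d. in $S$. Ordinary symmetrization therefore gives $\mathbb E\sup_G(\mu^*-\hat Q)(G\circ\Pi)\le2\mathcal R_m$. The same bounds hold for $-\mathcal F$.

Apply Lemma 4 to $\mathcal F\circ\Pi$, to $-\mathcal F\circ\Pi$ and to $\{D\}$. With probability at least $1-6\delta$,
$$\sup_G|(\mu^*-Q)(G\circ\Pi)|\le2\mathcal R_m+28\sqrt\tau\,\mathcal R_n+R/2,\qquad\mu^*(D)\le Q(D)+R/2 .$$
The main inequality now follows from
$$|(\mu^*-P)(G)|\le|(\mu^*-Q)(G\circ\Pi)|+\mu^*(D)+Q(D)+|(Q-P)(G)| .$$

**Proof of (i).** Average the first bound of Lemma 8 over $t=U$. Then use Lemma 5 and the inequality
$$\omega_2\big((U/a)^{1/d}\big)\le(2+U/u)^2\,\omega_2\big((u/a)^{1/d}\big).$$

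**A bound for Hölder classes.** Suppose that $P$ has a density and that Assumption 2 holds. Define $b_t$ as $b$, with $Q_t$ in place of $Q$. By Lemma 5, $b\le\mathbb Eb_U$. Let $W=\bar X-\tilde X$ under $\pi^f_t$. We claim that, for $a>0$ and $r=(t/a)^{1/d}$,
$$b_t\le cLr^\alpha\{\omega_1(r)+P(f<a)\}+3J,\qquad J=\mathbb E\big[\min(2B,L|W|^\alpha)1\{|W|>r\}\big].\tag{8}$$

Let $G_r=G*\phi_r$. It is bounded by $B$, satisfies Assumption 2, and obeys $\|G-G_r\|_\infty\le Lr^\alpha$ and $|\nabla G_r|\le cLr^{\alpha-1}$. First,
$$|(Q_t-P)(G-G_r)|\le Lr^\alpha\|Q_t-P\| .$$
Next, $(Q_t-P)(G_r)=\mathbb E\int_0^1\{G_r(\tilde X+\lambda W)-G_r(\tilde X)\}\,d\lambda$. The event $\{|W|>r\}$ contributes at most $J$ in absolute value. Its complement contributes
$$\int_0^1(1-\lambda)\iint1\{|v|\le r\}\,v\cdot\nabla G_r(z)\,\Gamma^f_\lambda(z,v)\,dz\,dv\,d\lambda .$$
The function multiplying $\Gamma^f_\lambda$ is odd in $v$ and bounded by $cLr^\alpha$. So this term is at most $cLr^\alpha\sup_\lambda\mathcal A^f_\lambda$ in absolute value.

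Finally, a synthetic point lies within distance $|W|$ of $S$. Hence $Q_t(D)\le Lr^\alpha Q_t(S^c)+J$. Lemma 8 now gives (8).

**Proof of (ii).** For any $P$ satisfying Assumption 3, inequality (4) gives $b\le3L\,\mathbb E|\bar X-\tilde X|^\alpha\le3L\rho^\alpha$. This settles the case without a density.

If there is a density, Lebesgue differentiation gives $f\ge C_d/V_d$ almost everywhere on $S$. Take $a=C_d/\max(1,V_d)$, so that $P(f<a)=0$. For $x\in S$, the ball $B(x,(t/C_d)^{1/d})$ has mass at least $t$. Thus $|W|\le(t/C_d)^{1/d}\le r$ almost surely, and $J=0$. By (8),
$$b_t\le cLr^\alpha\omega_1(r)\le c\,(1+t/u)^2L\rho^\alpha\omega_1(\rho).$$
Average over $t=U$.

**Proof of (iii).** For $a\in(0,1]$, let $T=Ma^{-1/(d+q)}$, with $T=M$ if $q=\infty$. Markov's inequality gives $P(|X|>T)\le a^{1/\kappa}$, so
$$P(f<a)\le aV_dT^d+a^{1/\kappa}\le Ca^{1/\kappa}.\tag{9}$$

Let $s\le1$. If $|W|>s$, then $p(\tilde X,s)\le t$. Cover $B(0,T)$ by at most $c(1+T)^ds^{-d}$ sets of diameter at most $s$. Each set containing a point $x$ with $p(x,s)\le t$ has mass at most $t$. Choosing $T$ as above with $a=ts^{-d}$ gives
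$$\Pr(|W|>s)\le C(ts^{-d})^{1/\kappa}.\tag{10}$$
This bound is trivial when $ts^{-d}>1$.

Now take $r=t^{1/(d+\kappa\beta)}\le1$ and $a=r^{\kappa\beta}$, so that $r=(t/a)^{1/d}$. If $\alpha=0$, then Lemma 8 and (9) give $b_t\le3B\|Q_t-P\|\le Cr^\beta$. If $0<\alpha<d/\kappa$, then (10) gives
$$J\le C\Big\{r^\alpha\Pr(|W|>r)+\int_r^1\alpha s^{\alpha-1}\Pr(|W|>s)\,ds\Big\}\le Cr^{\alpha+\beta}.$$
For $\beta\le1$, (8) and (9) then give $b_t\le Cr^{\alpha+\beta}$.

In both cases $b_t\le Ct^\gamma$, with $\gamma=(\alpha+\beta)/(d+\kappa\beta)\le2$. We conclude with $\mathbb EU^\gamma\le(6u^2)^{\gamma/2}$.

**Proof of (iv).** The density satisfies $|\nabla\log f(z)|\le C(1+|z|)$ and $\|\nabla^2f(z)\|\le C(1+|z|)^2f(z)$. Apply Lemma 7 with $g=f$. If $r(z)(1+|z|)\le1$, then $f\le Cf(z)$ on $B(z,4r)$, so $\theta\le Cr^2(1+|z|)^2$. Consequently $\min(1,\theta)\le Cr^2(1+|z|)^2$ for all $z$, and
$$\|Q_t-P\|\le Ct^{2/d}\int(1+|z|)^2f(z)^{1-2/d}\,dz .$$
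The integral is finite for $d\ge3$. Average over $t=U$. ∎

## C Proof of Corollary 2

The excess risk is at most twice the uniform error of the empirical AM-risk. It is therefore at most
$$\sup_{G\in\mathcal F}|(\mu^*-\mathbb P_1)(G)|+\sup_{G\in\mathcal F}\Big|\frac1{n_0}\sum_iG(X_{0i})-\mathbb P_0(G)\Big| .$$
Theorem 1 bounds the first term. By symmetrization and McDiarmid's inequality, with probability at least $1-2\delta$ the second is at most
$$2\mathcal R_{n_0}+B\sqrt{2\log(1/\delta)/n_0}\le2\mathcal R_{n_0}+R/2 .\qquad∎$$

## D Proof of Theorem 3

In both settings, take $G=\min\{1,\operatorname{dist}(\cdot,S)\}^\alpha\,1_{S^c}$. It satisfies Assumption 2 with $L=1$, and $P(G)=0$. We must bound $Q(G)$ from below.

If a set $E$ has mass at most $u/2$, then
$$\Pr(\bar X\in E\mid\tilde X)\le(n-1)P(E)/k\le1/2,\tag{11}$$
because each of the other observations is selected with probability at most $1/k$.

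**Setting (a).** Let $h=1/\lceil(2/u)^{1/d}\rceil$, and partition $[0,1]^d$ into cubic cells of side $h$. Start from the uniform law. In $\lceil h^{\beta-d}\rceil$ of the cells, redistribute the mass $h^d\le u/2$ uniformly on the concentric ball of radius $h/4$. The modified cells have total mass between $h^\beta$ and $2h^\beta$.

Each modification is a rescaled copy of one function of bounded variation. Hence
$$\omega_1(r)\le c\min(1,r)+ch^\beta\min(1,r/h)\le cr^\beta .$$

To check Assumption 3, let $x\in S$. If $r\le2\sqrt d\,h$, shrink the unmodified cell or the small ball containing $x$ towards $x$, by the factor $r/(2\sqrt d\,h)$. The resulting set lies in $B(x,r)$ and has mass at least $r^d/c$. For larger $r$, the ball $B(x,r)$ contains every cell that meets $B(x,r/2)$. Its mass is then at least $\min\{1,(r/(2\sqrt d))^d\}$.

Suppose that $\tilde X$ lies in a modified cell. By (11), (4) and Markov's inequality, with conditional probability at least $1/4$ the point $\bar X$ lies outside that cell and $|\bar X-\tilde X|\le ch$. The segment then has length at least $h/8$ in the shell of radii $5h/16$ and $7h/16$ around the center of the cell. This shell is at distance at least $h/16$ from $S$. Therefore
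$$Q(G)\ge(h/16)^\alpha h^\beta/c\ge c_0u^{(\alpha+\beta)/d}.$$

**Setting (b).** Let $h=u^{1/(d+\kappa\beta)}$ and $N=\lfloor h^\beta/u\rfloor\ge1$. Put $\epsilon=Nu/2$, which lies in $[h^\beta/4,h^\beta/2]$. On a translated cubic grid of spacing $7h$, choose $x_1,\dots,x_N$ so that $B(0,3)$ and the balls $B(x_j,3h)$ are pairwise disjoint and
$$|x_j|\le c(1+hN^{1/d})\le ch^{-\beta/q}.$$
Define
$$f=(1-\epsilon)\phi+\frac u2\sum_{j=1}^N\phi_h(\cdot-x_j).$$
Assumption 5 holds because $\epsilon\le h^\beta$. For $l=\lceil\beta\rceil$,
$$\omega_l(r)\le c\min(1,r)^l+ch^\beta\min(1,r/h)^l\le cr^\beta .$$

The support is a union of balls of radius at least $h$ whose concentric triples are disjoint. Consider a segment joining two different balls. Suppose it meets the double of some ball of radius $r$. It has length at most $4r$ in that double. It is not contained in the triple, so it has length at least $r$ between the double and the triple. Thus at least one fifth of the segment lies outside all the doubles, at distance at least $h$ from $S$.

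By (11), the selected segment joins two different balls with probability at least $\epsilon/2$. Hence
$$Q(G)\ge h^\alpha\epsilon/10\ge u^\gamma/40 .$$

**Excess risk.** Let $\alpha=0$ and $\eta=Q(S^c)$, so that $\eta\ge c_0u^\gamma$. Choose any $\mathbb P_0$ with $\mathbb P_0(S^c)=\eta/2$. Let $\mathcal G=\{g_0,g_1\}$, where $g_0\equiv-1$ and $g_1=2\cdot1_{S^c}-1$. Then
$$R_{1/2}(g_1)-R_{1/2}(g_0)=\eta/4 .$$
The empirical minimizer is $g_1$ whenever $\mu^*(S^c)>n_0^{-1}\sum_i1\{X_{0i}\notin S\}$. By Lemma 4 and McDiarmid's inequality, with probability at least $1-3\delta$ the left side exceeds the right by at least
$$\eta/2-c\sqrt{\log(1/\delta)/\min(n_0,n_1)} .$$
Choose $\delta$ to make this equal to $\eta/4$, and decrease $c_0$. ∎

## E Proof of Theorem 4

Theorem 5 of Ahmad et al. (2025) states that the excess AM-risk of a rule $1\{\hat f_1>\hat f_0\}$ is at most $\frac12\|\hat f_1-f_1\|_1+\frac12\|\hat f_0-f_0\|_1$. For the minority class,
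$$\|\hat f^*_{1s}-f_1\|_1\le\|K_s*(\mu^*-Q)\|_1+\|Q-P\|+\|K_s*f_1-f_1\|_1 .$$
By Theorem 1(i) and (9), with $a=u^{\kappa\beta/(d+\kappa\beta)}$, the middle term is at most $Cu^{\beta/(d+\kappa\beta)}$. By the symmetry of $K$, the last term is at most $\frac12\int K(y)\,\omega_2(s|y|)\,dy\le Cs^\beta$.

For the first term, let $\chi(x)=(1+|x|)^q$ and $\|h\|_\chi^2=\int h^2\chi$. Since $q>d$, we have $\|h\|_1\le C\|h\|_\chi$. Since $s\le1$, we have $\|K_s(\cdot-z)\|^2_\chi\le Cs^{-d}\chi(z)$. The Cauchy–Schwarz inequality then gives, for any finite signed measure $\nu$,
$$\|K_s*\nu\|_\chi^2\le Cs^{-d}\,\|\nu\|\;|\nu|(\chi).\tag{12}$$

Let $r_i$ be the distance from $X_i$ to its $(k+1)$th neighbor, and put $\chi_i=(1+|X_i|+r_i)^q$. At least $n-1-k\ge(n-1)/2$ other observations lie at distance at least $r_i$ from $X_i$. So $\mathbb Er_i^q\le2\mathbb E|X_1-X_2|^q$, and $\mathbb E\chi_i\le C$. The function $\chi$ is at most $\chi_i$ on the segments from $X_i$ to its first $k+1$ neighbors. In particular $Q(\chi)\le C$, and conditional independence gives
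$$\mathbb E\|K_s*(\mu^*-\hat Q)\|_\chi^2\le\frac C{ms^d}.$$

Let $\hat Q^{-j}$ be the sum of the segment laws built from the sample without $X_j$, divided by $nk$. Put $\nu_j=\hat Q-\hat Q^{-j}$. Deleting $X_j$ removes its $k$ segments. For each $i$ counted in $e_j$, it also replaces one segment by the segment from $X_i$ to its $(k+1)$th neighbor. Nothing else changes. By Lemma 3,
$$\|\nu_j\|\le\frac{1+2\tau}n,\qquad\sum_j|\nu_j|(\chi)\le\frac3n\sum_i\chi_i .$$
Apply the Efron–Stein inequality at each point $x$, integrate against $\chi$, and use (12):
$$\mathbb E\|K_s*(\hat Q-Q)\|^2_\chi\le\sum_j\mathbb E\|K_s*\nu_j\|_\chi^2\le\frac C{ns^d}.$$

As $m=n_0\ge n$, we obtain $\mathbb E\|K_s*(\mu^*-Q)\|_1\le C(ns^d)^{-1/2}$. This norm is the supremum of $(\mu^*-Q)(K_s*h)$ over a countable family of functions with $|h|\le1$. By Lemma 4, it exceeds its mean by at most $C\sqrt{\log(1/\delta)/n}$ with probability at least $1-2\delta$.

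For the majority class, independence and the same weighted norm give $\mathbb E\|\hat f_{0s}-f_0\|_1\le C(n_0s^d)^{-1/2}+Cs^\beta$. McDiarmid's inequality, with differences $2/n_0$, bounds the deviation from this mean by $\sqrt{2\log(1/\delta)/n_0}$ with probability at least $1-\delta$. A union bound completes the proof. ∎
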